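\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{assumption}{Regularity Conditions}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cY}{\mathcal Y_0}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H_N}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Uniform Asymptotics at the Edge of the Link Range:\\ Local Linear versus Higher-Degree Likelihood Estimation of Copula Parameters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local likelihood estimators of a covariate-dependent copula parameter fit a polynomial of degree $p$ after a link transformation. Their uniform theory requires the parameter to stay away from the endpoints of the link's range. With known conditional margins, we show that this requirement can be dropped for $p=1$ and for no $p\ge2$. For regular families with bounded log-density and score, the logistic link and a $C^2$ parameter function, the local linear estimator keeps its uniform rate up to the endpoints. For the same families, any link and any $p\ge2$, suppose that the covariate is scalar and that the parameter equals an endpoint on an interval. Then the uniform error of the global maximizer converges to the full length of the range. This holds simultaneously for all bandwidths in $[N^{-1+\kappa},N^{-\kappa}]$, with $\kappa>0$ fixed, although the estimator is consistent at each fixed interior point of the interval. When the bivariate Clayton or Frank family on $(0,\infty)$ is fitted in this way to conditionally independent responses, the largest fitted Kendall's $\tau$ tends to one. With several covariates, we prove inconsistency for bounded families and sufficiently undersmoothed bandwidths.
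\end{abstract}

\section{Introduction}

A parametric conditional copula model describes the dependence among several responses by a function $\theta(y)$ of a covariate $y\in\R^s$. Copula parameters are usually confined to an interval. The standard estimator therefore writes $\theta=g(\nu)$, where $g$ maps the real line onto that interval, and fits a local polynomial of degree $p$ to the calibration function $\nu$ by kernel-weighted maximum likelihood.

Pointwise theory for estimators of this kind was developed by Fan, Heckman and Wand \cite{FHW} for generalized linear models, and by Acar, Craiu and Yao \cite{ACY} and Abegaz, Gijbels and Veraverbeke \cite{AGV} for copulas. Claeskens and Van Keilegom \cite{CVK} studied uniform convergence in local likelihood regression. For copulas with multivariate covariates and odd $p$, Muia \cite{Muia} gives the uniform rate
\begin{equation}\label{eq:muia}
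h^{p+1}+\sqrt{\log N/(Nh^s)},
\end{equation}
where $N$ is the sample size and $h$ the bandwidth.

These results take $\nu$ to be finite and smooth, which keeps $\theta$ away from the endpoints of the range of $g$. The endpoints matter in practice. With the usual link $\theta=e^\nu$ for the Clayton family \cite{ACY}, the lower endpoint is conditional independence. The first simulation model of \cite{Muia} has $\theta(y)=5-y^2$ and a link onto $(1,5)$, so it also reaches an endpoint and falls outside the theorem it illustrates. We ask how far the uniform theory extends when smoothness is imposed on $\theta$ and the endpoints are allowed. To our knowledge this has not been studied. As in \cite{Muia}, the conditional margins are known.

We obtain three results. The first is negative (Theorem~\ref{thm:collapse}). Let $s=1$ and $p\ge2$, let the link be arbitrary, and let $\theta$ equal an endpoint on an interval. For regular families with bounded log-density and score, the estimator comes arbitrarily close to the \emph{opposite} endpoint at some point of that interval. One point works for all $h\in[N^{-1+\kappa},N^{-\kappa}]$, so no bandwidth selector confined to this range can help. For the bivariate Clayton and Frank families on $(0,\infty)$, independence is estimated at that point as almost perfect dependence. For bounded families, Theorem~\ref{thm:multi} proves inconsistency for every $s$ when $Nh^s$ is a small power of $N$.

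The second result is positive (Theorem~\ref{thm:linear}). For the same bounded families, the logistic link and $\theta\in C^2$, the local linear estimator satisfies \eqref{eq:muia} up to the endpoints, in every dimension. Higher degrees attain the local linear rate wherever the distance to the endpoints exceeds a constant multiple of that rate. This distance has the right order when $s=1$ and $h=N^{-a}$ with $1/5\le a<1$.

The third result is a phase transition in the simulation model above (Corollary~\ref{cor:M1}). For every $p\ge2$ and $h=N^{-a}$, the uniform error has exact order $h^2$ if $0<a<1/5$. If $1/5<a<1$, it converges to $4$, its largest possible value.

The mechanism is simple to describe. Near an endpoint, a polynomial of degree at least two can produce a narrow spike while fitting the rest of the window almost perfectly. The local likelihood then acts as a scan statistic. The best spike in a typical window gains about $\log(Nh)$, whereas the best spike in the whole sample gains about $\log N$. At the location of the latter, the spike is the fit.

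Several ingredients are classical. The logarithmic gain is an Erd\H{o}s--R\'enyi law \cite{ER}, and the dominance of short intervals in scan statistics is well known \cite{SV,CW}. Divergent likelihood ratios under loss of identifiability go back to Hartigan \cite{Har}, and spiking is familiar from monotone estimation \cite{WS}. We use localized envelopes in the manner of Alexander \cite{Ale} and Gin\'e and Koltchinskii \cite{GK}. The positive result uses Glaeser's inequality \cite{Gla}; see \cite{RSH} for the special role of second-order smoothness near zeros. The main new step is a bound, valid for every link, that limits the gain from each peak of the fitted polynomial to $(1+o(1))\log(Nh)$. The constant one is what allows us to treat all polynomial bandwidths.

Section~\ref{sec:setup} defines the estimator and Section~\ref{sec:main} contains the main results. Section~\ref{sec:M1} treats the simulation model, and Section~\ref{sec:disc} lists what remains open. Elementary likelihood bounds are verified in the Appendix.

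\section{Model Setup and Local Likelihood Fits}\label{sec:setup}

We observe independent copies $(U_i,Y_i)$, $i\le N$, of $(U,Y)$. Given $Y=y$, the vector $U$ has copula density $c_{\theta(y)}$. After a shift or reflection of the parameter, the inverse link $g$ is a continuous increasing bijection from $\R$ onto $(0,b)$, where $b\le\infty$. We call any such $g$ a \emph{link}. The function $\theta$ takes finite values in $[0,b]$ and may depend on $N$. Put
\[
\ell(\theta,u)=\log c_\theta(u),\qquad
\xi(\theta,u)=\ell(\theta,u)-\ell(0,u),\qquad
D(\theta,t)=\E_\theta\{\ell(\theta,U)-\ell(t,U)\},
\]
and write $\ell'$ for the derivative in $\theta$.

The letter $P$ denotes a polynomial on $\R^s$ of degree at most $p$, and $d$ is the dimension of the space of these polynomials. The local log-likelihood is
\[
L_N(P;y,h)=\sum_{i=1}^N K\Big(\frac{Y_i-y}{h}\Big)\,\xi\big(g(P(Y_i)),U_i\big).
\]
This is the criterion of \cite{Muia}, up to a positive factor and a term that does not involve $P$.

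The supremum over $P$ need not be attained. We therefore fix a tolerance $0<e_N=o(\log N)$ and call $\hat P$ a \emph{fit} at $(y,h)$ if
\[
L_N(\hat P;y,h)\ge\sup_P L_N(P;y,h)-e_N .
\]
The estimate is $\hat\theta_h(y)=g(\hat P(y))$. Our conclusions hold for \emph{every} fit. They thus cover exact maximizers whenever these exist, as well as limits of estimates along maximizing sequences.

A \emph{peak} of a univariate polynomial is a strict local maximum. A polynomial of degree at most $p$ has at most $q=\lfloor p/2\rfloor$ peaks.

\section{Main Results}\label{sec:main}

Let $\cY\subset\R^s$ be compact and write $\Lambda=\log N$.

\begin{assumption}
We assume \textnormal{(C1)}, \textnormal{(C2)} and one of \textnormal{(C3a)}, \textnormal{(C3b)} throughout.
\begin{enumerate}[leftmargin=3.6em]
\item[\textnormal{(C1)}] $Y$ has a density that is bounded away from zero and infinity on a bounded neighborhood of $\cY$.
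\item[\textnormal{(C2)}] $K$ is Lipschitz, vanishes outside $[-1,1]^s$, and is scaled so that $0\le K\le K(0)=1$. If $s=1$, it is symmetric and nonincreasing on $[0,1]$.
\item[\textnormal{(C3a)}] $b<\infty$. The log-density is continuously differentiable in $\theta\in[0,b]$, both $\ell$ and $\ell'$ are bounded, and $D(\theta,t)\ge c(\theta-t)^2$ on $[0,b]^2$ for some $c>0$.
\item[\textnormal{(C3b)}] $b=\infty$, and the family is the bivariate Clayton or Frank family, with independence at $\theta=0$.
\end{enumerate}
\end{assumption}

Condition (C3a) corresponds to the boundedness and information conditions of \cite{Muia}. It holds for the bivariate Frank family on any compact interval. Positive constants $c,C$ may change from line to line. They never depend on $N$, $y$, $h$ or the small numbers $\eps,\eta$ below, although the meaning of ``large $N$'' may depend on $\eps$ and $\eta$.

The Appendix verifies the following bounds. We have $|\ell'(\theta,u)|\le M(u)$, where $M$ is constant under (C3a) and $M(u)=C(1-\log u_1-\log u_2)^2$ under (C3b). On each bounded parameter interval,
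\begin{equation}\label{eq:KL}
D(\theta,t)\le C(\theta-t)^2,\qquad D(0,t)\ge ct^2,\qquad
|D(0,t)-D(0,t')|\le C(t+t')|t-t'|.
\end{equation}
Under (C3b) we also have, for $\theta\ge1$,
\begin{gather}
\ell'(\theta,u)\le C_0/\theta-|u_1-u_2|,\qquad
\xi(\theta,u)\le M(u)+C_0\log\theta-(\theta-1)|u_1-u_2|,\label{eq:tail}\\
\xi(\theta,u)\ge\log\theta-C\qquad\text{if }u\in[\tfrac14,\tfrac34]^2\text{ and }\theta|u_1-u_2|\le1.\label{eq:diag}
\end{gather}

Chernoff's inequality on a grid shows that, with probability tending to one, the design has the following property.
\begin{enumerate}[leftmargin=3.6em]
\item[(D)] The $Y_i$ are distinct, and every axis-parallel cube $I$ in a fixed neighborhood of $\cY$ with $N|I|\ge C\Lambda$ contains between $cN|I|$ and $CN|I|$ of them.
\end{enumerate}
Here $|I|$ is the volume. Unless stated otherwise, we argue conditionally on a design satisfying (D).

\subsection{The likelihood gain of a single peak}

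Consider points $z_1,\dots,z_n$, weights $w_i\in[0,1]$, and independent $U_i$ with parameters $\theta_i\in[0,T]$. Here $T=b$ under (C3a), and $T\ge1$ is a fixed finite number under (C3b). Let $\cT$ be the set of vectors
\[
t_i=g(P(z_i))\,\one\{z_i\in I\},\qquad i\le n,
\]
where $I$ is any interval if $s=1$, and $I=\R^s$ otherwise. Put $\underline t_i=t_i\one\{t_i\le T\}$ and
\[
\Xi(t)=\sum_i w_i\,\xi(t_i,U_i),\qquad Z(t)=\Xi(t)-\E\,\Xi(t),\qquad \|t\|_w^2=\sum_iw_it_i^2 .
\]
In the next lemma, $N$ may be any sufficiently large upper bound for $n$.

\begin{lemma}\label{lem:dev}
Let $\sigma_N=\Lambda^{1/2}$ under \textnormal{(C3a)} and $\sigma_N=\Lambda^4$ under \textnormal{(C3b)}. For each $A>0$ there is $C$ such that, with probability at least $1-N^{-A}$,
\[
|Z(t)-Z(t')|\le C\sigma_N\big(\|t-t'\|_w+N^{-1}\big)
\]
for all $t,t'$ in $\{\underline t:t\in\cT\}\cup\{0,(\theta_i)_{i\le n}\}$.
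\end{lemma}

\begin{proof}
Round each coordinate down to a multiple of $N^{-3}$. The rounding of $\underline t$ is determined by the set $\{i:z_i\in I\}$ and by the position of $P$ relative to at most $CN^4$ hyperplanes in $\R^d$. Hence there are at most $N^C$ rounded vectors. Under (C3a), the $i$th term of $\Xi(t)-\Xi(t')$ is bounded by $Cw_i|t_i-t_i'|$. Hoeffding's inequality and a union bound give the claim for rounded vectors, and rounding changes $Z$ by at most $CN^{-2}$.

Under (C3b), uniformity of the margins gives $\PP\{M(U_i)>\Lambda^3\}\le C\exp(-c\Lambda^{3/2})$. Apply the same argument to $\xi\,\one\{M\le\Lambda^3\}$. Both the probability that this truncation acts and its effect on the means are smaller than any power of $1/N$.
\end{proof}

For $s=1$ and $z_1<\dots<z_n$, let $\cT_j$ consist of the vectors in $\cT$ that are nondecreasing up to index $j$ and nonincreasing from $j$ on. It contains the zero vector, so $G_j=\sup_{t\in\cT_j}\Xi(t)\ge0$.

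\begin{lemma}\label{lem:peak}
Let $s=1$, $w_i=1$ and $\theta_i=0$. For large $N$ there is an event $E$ with $\PP(E^c)\le N^{-1}$ on which
\begin{equation}\label{eq:loss}
\Xi(t)\le\Lambda^9-c\sum_i(t_i\wedge1)^2\qquad\text{for all }t\in\cT,
\end{equation}
and such that
\begin{equation}\label{eq:peak}
\PP(\{G_j>x\}\cap E)\le\Lambda^Ce^{-x}\qquad\text{for all }j\text{ and all }x>0.
\end{equation}
\end{lemma}

\begin{proof}
Let $H(t)=\{i:t_i>T\}$. This set is empty under (C3a). Under (C3b) it is a union of at most $p+1$ index intervals, and we choose $T$ as follows. By \eqref{eq:tail}, the function
\[
\zeta_T(u)=\max\Big\{-2,\ \sup_{\theta>T}\xi(\theta,u)\Big\}
\]
is at most $M(u)+C+C\log(1/|u_1-u_2|)$, and it decreases to $-2$ almost everywhere as $T\to\infty$. Fix $T$ with $\E_0\zeta_T\le-1$.

Let $E$ be the event of Lemma~\ref{lem:dev} with $A=2$. Under (C3b), require in addition that $M(U_i)\le\Lambda^3$ and $|U_{i1}-U_{i2}|\ge N^{-3}$ for all $i$, and that
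\[
\sum_{i\in H}\zeta_T(U_i)\le\Lambda^8-|H|/2\qquad\text{for every index interval }H.
\]
Hoeffding's inequality for $\zeta_T\wedge2\Lambda^3$ shows that $\PP(E^c)\le N^{-1}$. On $E$, \eqref{eq:KL} gives $\Xi(\underline t)\le-c\|\underline t\|^2+C\Lambda^4(\|\underline t\|+1)$. Adding the contribution of $H(t)$ proves \eqref{eq:loss}.

On $E$, a vector $t\in\cT_j$ with $\Xi(t)>0$ therefore lies in the deterministic class
\[
\cT_j'=\Big\{t\in\cT_j:\sum_i(t_i\wedge1)^2\le\Lambda^{10}\Big\}.
\]
For $t\in\cT_j'$, unimodality gives
\[
\underline t_i\le F_i:=C\Lambda^5(1+|i-j|)^{-1/2},\qquad \|F\|\le C\Lambda^6.
\]
Moreover, $H(t)$ is either empty or an interval of at most $\Lambda^{10}$ indices containing $j$. Fix one of the at most $\Lambda^C$ possibilities $H$.

The vectors $\underline t$ form a VC-subgraph class whose index is bounded in terms of $p$. Indeed, $g\circ P$ is a monotone transform of a member of a $d$-dimensional space, and the two truncations act on subgraphs by Boolean operations with VC classes. Such a class, if it has envelope $F$, can be covered by $C\delta^{-C}$ Euclidean balls of radius $\delta\|F\|$ for $0<\delta<1$ \cite[Theorem~2.6.7]{VW}. Thus $\{\underline t:t\in\cT_j',\ H(t)=H\}$ contains a $\Lambda^{-11}$-net with at most $\Lambda^C$ elements. Replacing $\underline t$ by its nearest net point changes $\Xi$ by at most $1/2$ on $E$, by Lemma~\ref{lem:dev}, \eqref{eq:KL} and the Cauchy--Schwarz inequality.

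For $i\in H$, round $t_i$ down to the grid $\{T(1+\Lambda^{-11})^k:k\ge0\}$ if $t_i\le N^5$, and replace it by $0$ otherwise. In the first case, \eqref{eq:tail} shows that $\xi(t_i,U_i)$ decreases by at most $C_0\Lambda^{-11}$. In the second, $\xi(t_i,U_i)<0$ on $E$. The total decrease is at most $1/2$. The new coordinates are determined by the position of $P$ relative to $\Lambda^C$ hyperplanes, so they too take at most $\Lambda^C$ joint values.

We have constructed a deterministic set of at most $\Lambda^C$ vectors $t'$ such that $G_j\le1+\max_{t'}\Xi(t')$ on $E$. Each $e^{\Xi(t')}$ is a likelihood ratio and has mean one. Markov's inequality gives \eqref{eq:peak}.
\end{proof}

\subsection{Exceptional observations and their surroundings}

Fix a small $\eta>0$ and let $c\Lambda\le x\le2\Lambda$. We define sets $S$ of design points of \emph{level} $x$, together with a height $\vartheta$.

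Under (C3a), $S$ has level $x$ if $|S|D(b,0)$ is within $2D(b,0)$ of $x$, and $\vartheta=b$. We call $S$ \emph{exceptional} if
\[
\sup_P\Big|\sum_{i\in S}\{\xi(t_i,U_i)-\E_b\,\xi(t_i,U)\}\Big|\le\eta\Lambda/2,\qquad t_i=g(P(Y_i)).
\]
Under (C3b), a set of level $x$ is a singleton $\{i\}$, and $\vartheta=e^x$. It is \emph{exceptional} if $U_i\in[\frac14,\frac34]^2$ and $|U_{i1}-U_{i2}|\le e^{-x}$.

\begin{lemma}\label{lem:exc}
Consider sets on which $\theta(Y_i)\le\delta_N$, where $\delta_N\to0$. The following hold for large $N$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item A set of level $x$ is exceptional with probability at least $e^{-x-\eta\Lambda}$.
\item If it is exceptional, then $\sum_S\xi(\vartheta,U_i)\ge x-\eta\Lambda$ and $\sum_S|\xi(\vartheta,U_i)|\le C\Lambda$. Under \textnormal{(C3a)}, every $P$ also satisfies
\begin{equation}\label{eq:onS}
\sum_{i\in S}\xi(t_i,U_i)\le x+\eta\Lambda-c\sum_{i\in S}(b-t_i)^2 .
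\end{equation}
\item Let $S_1,S_2,\dots$ be disjoint sets, and suppose that the expected number of exceptional ones tends to infinity. Let $F_j$ be events with $\min_j\PP(F_j)\to1$, where $F_j$ depends only on the $U_i$ outside $S_j$. Then, with probability tending to one, there is $j$ such that $S_j$ is exceptional and $F_j$ occurs.
\end{enumerate}
\end{lemma}

\begin{proof}
Under (C3b), the densities $c_\theta$ with $\theta\le1$ are bounded below on $[\frac14,\frac34]^2$, which gives (i). Part (ii) follows from \eqref{eq:tail} and \eqref{eq:diag}.

Under (C3a), part (ii) follows from $\E_b\,\xi(t,U)=D(b,0)-D(b,t)$; the constant vector $b$ is covered by continuity. If the $U_i$, $i\in S$, had parameter $b$, then $S$ would be exceptional with probability at least $1/2$, by Lemma~\ref{lem:dev} with $|S|$ in place of $N$. On that event, the ratio of the true density to this alternative density is
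\[
\exp\sum_{i\in S}\{\xi(\theta(Y_i),U_i)-\xi(b,U_i)\}\ge\exp\{-C\delta_N\Lambda-x-C-\eta\Lambda/2\}.
\]
This proves (i).

For (iii), let $\mu$ be the expected number of exceptional sets. Their number exceeds $\mu/2$ with probability tending to one, by Chebyshev's inequality. By independence, the expected number of exceptional $S_j$ for which $F_j$ fails is $o(\mu)$. Markov's inequality completes the proof.
\end{proof}

For a scalar covariate, we express closeness to the endpoint as follows.
\begin{enumerate}[leftmargin=3.6em]
\item[(C4)] $s=1$. For some $\kappa>0$, the bandwidth range $\cH=[N^{-1+\kappa},\bar h_N]$ is nonempty, and there are intervals $J_N\subset\cY$ with
\[
|J_N|\ge N^\kappa\bar h_N,\qquad \sup_{y\in J_N}\theta(y)=o\Big(\sqrt{\Lambda/(N\bar h_N)}\Big).
\]
\end{enumerate}
Take $\eta<\kappa/10$ and put $\rho=N^{-1+\eta}$. Let $y$ lie in the middle half of $J_N$, and let $S$ be a possibly empty set of design points within distance $\Lambda^2/N$ of $y$. Write $B_h(P)$ for the part of $L_N(P;y,h)$ that comes from outside $S$. Let $k(P)$ be the number of peaks of $P$ outside $(y-\rho,y+\rho)$.

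\begin{lemma}\label{lem:back}
Assume \textnormal{(C4)} and $p\ge2$, and let $\eps>0$. There is an event, determined by the $U_i$ outside $S$ and of probability $1-o(1)$ uniformly in $y$ and $S$, on which the following hold for all $h\in\cH$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $B_h(P)\le k(P)\log(Nh)+C\eta\Lambda$ for all $P$.
\item $B_h(P)\le-\Lambda^2$ if $g\circ P\ge\eps$ throughout $[y-\rho,y-\rho/2]$ or throughout $[y+\rho/2,y+\rho]$.
\item There are $q$ disjoint runs of consecutive design points outside $S$, and a height $\vartheta$, such that on each run
\[
\sum_iK\Big(\frac{Y_i-y}{h}\Big)\xi(\vartheta,U_i)\ge\log(Nh)-C\eta\Lambda .
\]
Under \textnormal{(C3a)}, $\vartheta=b$. Under \textnormal{(C3b)}, the runs are singletons and $0<\vartheta<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use only the design points in $[y-2\bar h_N,y+2\bar h_N]$ that are not in $S$. Let $\mathbb Q$ be the joint law of their $U_i$, and let $\mathbb Q_0$ be this law when $\theta\equiv0$. By \eqref{eq:KL} and (C4), the Kullback--Leibler divergence $\mathrm{KL}(\mathbb Q,\mathbb Q_0)$ is $o(\Lambda)$. The data processing inequality gives
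\[
\mathbb Q(F)\le\frac{\mathrm{KL}(\mathbb Q,\mathbb Q_0)+\log2}{\log\{1/\mathbb Q_0(F)\}}.
\]
It therefore suffices to prove the lemma under $\mathbb Q_0$, with failure probability at most $N^{-\eta/3}$. We call the numbers $2^{-j}\bar h_N\ge\rho$, $j\ge0$, \emph{dyadic}. There are $O(\Lambda)$ of them.

\medskip\noindent\textbf{(i)}
Apply Lemma~\ref{lem:peak} to these points. For $|z-y|\le\bar h_N$, let $G(z)$ be the larger of the values $G_j$ at the nearest points on either side of $z$. At most $CNr$ indices are involved when $|z-y|\le r$ and $r\ge\rho$. By \eqref{eq:peak} and a union bound over dyadic $r$,
\begin{equation}\label{eq:maxG}
\sup_{|z-y|\le r}G(z)\le\log(Nr)+\eta\Lambda\qquad(\rho\le r\le\bar h_N),
\end{equation}
except with probability $\Lambda^CN^{-\eta/2}$. The same tail bound gives $\E[e^{G(z)/2}\one_E]\le\Lambda^C$. Jensen's and Markov's inequalities, applied at dyadic $h$, then give
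\begin{equation}\label{eq:aveG}
\frac1{2h}\int_{y-h}^{y+h}G(z)\,dz\le2\eta\Lambda\qquad(h\in\cH),
\end{equation}
with an exception of the same order.

Let $\Sigma_r(P)$ be the unweighted sum of $\xi(g(P(Y_i)),U_i)$ over the points outside $S$ with $|Y_i-y|\le r$. By (C2),
\begin{equation}\label{eq:layer}
B_h(P)=\int_0^h\Sigma_r(P)\,\mu_h(dr),\qquad \mu_h(dr)=-h^{-1}K'(r/h)\,dr,
\end{equation}
where $\mu_h$ is a probability measure with density at most $C/h$. Cut $[y-r,y+r]$ at the strict local minima of $P$. On each piece, $P$ is unimodal, with its maximum at a peak or at $y\pm r$. Hence, for $r\le h$,
\[
\Sigma_r(P)\le G(y-r)+G(y+r)+\sum_{\text{peaks }z:\ |z-y|\le h}G(z).
\]
By \eqref{eq:aveG}, the first two terms contribute at most $C\eta\Lambda$ to \eqref{eq:layer}. By \eqref{eq:maxG}, a peak within distance $\rho$ of $y$ contributes at most $2\eta\Lambda$, and any other peak at most $\log(Nh)+\eta\Lambda$.

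\medskip\noindent\textbf{(ii)}
Each of the two intervals contains at least $cN^\eta$ points outside $S$. By \eqref{eq:loss}, $\Sigma_r(P)\le\Lambda^9$ for all $r\le h$, and $\Sigma_r(P)\le\Lambda^9-c(\eps\wedge1)^2N^\eta$ for $\rho\le r\le h$. Since $\mu_h([0,\rho])\le CN^{\eta-\kappa}$, the claim follows from \eqref{eq:layer}.

\medskip\noindent\textbf{(iii)}
For dyadic $h\in\cH$, the interval $[y+hN^{-\eta}/2,\,y+hN^{-\eta}]$ contains at least $cN^{1-\eta}h/\Lambda$ disjoint runs of level $\log(Nh)-3\eta\Lambda$. By Lemma~\ref{lem:exc}(i), the expected number of exceptional ones is at least $cN^\eta/\Lambda$. By Chebyshev's inequality, at least $q$ are exceptional, except with probability $C\Lambda N^{-\eta}$. For every bandwidth in $[h/2,h]$, their kernel weights are $1-O(N^{-\eta})$. Now apply Lemma~\ref{lem:exc}(ii).
\end{proof}

\subsection{Uniform inconsistency for degrees two and higher}

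\begin{theorem}\label{thm:collapse}
Let $p\ge2$, let $g$ be any link, and assume \textnormal{(C4)}. For each $\eps>0$, the following hold with probability tending to one.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Under \textnormal{(C3a)}, there is $y\in J_N$ such that $\hat\theta_h(y)>b-\eps$ for all $h\in\cH$ and all fits.
\item Under \textnormal{(C3b)}, there is $y\in J_N$ such that $\hat\theta_h(y)\ge N^c$ for all $h\in\cH$ and all fits.
\item In either case, if $y_N$ is a deterministic point in the middle half of $J_N$, then $\hat\theta_h(y_N)<\eps$ for all $h\in\cH$ and all fits.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $\eta$ small in terms of $\kappa$ and $\eps$, and put $x=\log(N\bar h_N)+\kappa\Lambda/2$. The middle half of $J_N$ contains at least $cN|J_N|/\Lambda$ disjoint runs of level $x$ and odd length. By Lemma~\ref{lem:exc}(i), the expected number of exceptional runs is at least $cN^{\kappa/2-\eta}/\Lambda\to\infty$. Lemma~\ref{lem:exc}(iii) therefore provides, with probability tending to one, an exceptional run $S$ for which the event of Lemma~\ref{lem:back} occurs at its middle point $y$. Fix this run, a bandwidth $h\in\cH$ and a fit $\hat P$.

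Write $L_N(P;y,h)=A_h(P)+B_h(P)$, where $A_h$ is the contribution of $S$. Under (C3b), the single kernel weight in $A_h$ equals one. Under (C3a), replacing the weights in $A_h$ by one changes it by $O(\Lambda^3N^{-\kappa})$.

We first bound the supremum of $L_N$ from below, using $S$ and $q-1$ runs from Lemma~\ref{lem:back}(iii). Under (C3a), choose disjoint intervals $[\alpha_j,\beta_j]$ that contain these $q$ runs in their interiors and contain no other design points. Under (C3b), let $z_j$ be the $q$ points, and let $R$ be the polynomial of degree less than $q$ for which $g(R(z_j))$ is the corresponding height. Let $\lambda\to\infty$ in
\[
-\lambda\prod_{j=1}^q(z-\alpha_j)(z-\beta_j)\qquad\text{or}\qquad R(z)-\lambda\prod_{j=1}^q(z-z_j)^2,
\]
respectively. The fitted parameter tends to the prescribed height on each run, and to zero at every other design point. Consequently,
\begin{equation}\label{eq:lower}
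L_N(\hat P;y,h)\ge x+(q-1)\log(Nh)-C\eta\Lambda>0 .
\end{equation}
Subtracting the bound in Lemma~\ref{lem:back}(i) gives
\begin{equation}\label{eq:key}
A_h(\hat P)\ge x+\{q-1-k(\hat P)\}\log(Nh)-C\eta\Lambda .
\end{equation}
Since $k(\hat P)\le q$ and $h\le\bar h_N$, we obtain $A_h(\hat P)\ge\kappa\Lambda/4$.

Under (C3b), \eqref{eq:tail} gives $A_h(\hat P)\le C+C_0\log\{1\vee\hat\theta_h(y)\}$. This proves (ii).

Under (C3a), put $t_i=g(\hat P(Y_i))$. Since $A_h(\hat P)\le C\Lambda\max_St_i$, we have $\max_St_i\ge c_1$ for a constant $c_1>0$. We may assume that $\eps<\min(c_1,b/2)$. Since $A_h\le C\Lambda$, Lemma~\ref{lem:back}(ii) and \eqref{eq:lower} give points
\[
z_-\in[y-\rho,y-\rho/2],\qquad z_+\in[y+\rho/2,y+\rho],\qquad g(\hat P(z_\pm))<\eps .
\]
The run $S$ lies between them, so $\hat P$ has a peak in $(z_-,z_+)$ and $k(\hat P)\le q-1$. Now \eqref{eq:key} and \eqref{eq:onS} give
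\[
\sum_{i\in S}(b-t_i)^2\le C\eta\Lambda .
\]
There are at least $c\Lambda$ points of $S$ on each side of $y$. For small $\eta$, each side thus contains a point with $t_i>b-\eps$.

Suppose that $\hat\theta_h(y)\le b-\eps$. Then $\hat P$ has a peak in each of $(z_-,y)$ and $(y,z_+)$, so $k(\hat P)\le q-2$. By \eqref{eq:key}, $A_h(\hat P)\ge x+\kappa\Lambda-C\eta\Lambda$. This contradicts \eqref{eq:onS} and proves (i).

For (iii), apply Lemma~\ref{lem:back} with $y=y_N$ and $S=\emptyset$. Using all $q$ runs, we see that every fit has $B_h(\hat P)\ge q\log(Nh)-C\eta\Lambda>0$. Part (i) of that lemma forces $k(\hat P)=q$, so $\hat P$ has no peak in $(y_N-\rho,y_N+\rho)$. Part (ii) again provides the points $z_\pm$. As there is no peak between them, $\hat\theta_h(y_N)<\eps$.
\end{proof}

\begin{corollary}\label{cor:fixed}
Let $s=1$, $p\ge2$ and $0<\kappa<1/2$. Suppose that $\theta=0$ on a fixed nondegenerate interval $J\subset\cY$. Let $\hat\theta$ use any link and any bandwidth in $[N^{-1+\kappa},N^{-\kappa}]$, which may depend on the data and on $y$. Then $\hat\theta(y)\to0$ in probability at each fixed interior point of $J$. Nevertheless,
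\[
\sup_{y\in\cY}|\hat\theta(y)-\theta(y)|\xrightarrow{p}b\quad\text{under \textnormal{(C3a)}},\qquad
\sup_{y\in J}\tau(\hat\theta(y))\xrightarrow{p}1\quad\text{under \textnormal{(C3b)}},
\]
where $\tau(\theta)$ is Kendall's $\tau$.
\end{corollary}

\begin{proof}
Condition (C4) holds on every fixed subinterval of $J$, with $\bar h_N=N^{-\kappa}$ and with $\kappa/2$ as its exponent. For the Clayton and Frank families, $\tau(\theta)\to1$ as $\theta\to\infty$.
\end{proof}

The failure is not confined to one covariate, although in higher dimension we prove it for fewer bandwidths.

\begin{theorem}\label{thm:multi}
Let $s\ge1$ and $p\ge2$, let $g$ be any link, and assume \textnormal{(C3a)}. Suppose that $\theta=0$ on a fixed nondegenerate cube $J\subset\cY$. For each $\eps>0$ there is $a_0>0$ with the following property. If $Nh^s=N^a$ with $0<a\le a_0$, then with probability tending to one there is $y\in J$ at which every fit has $\hat\theta_h(y)>b-\eps$.
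\end{theorem}

\begin{proof}
Assume that $\eps<b/2$. Define $r$ by $Nr^s=c_1\Lambda$, with $c_1$ a small constant. Choose at least $cN/\Lambda$ centers $y$ in the concentric half of $J$ so that the balls $V_y$ of radius $4qr$ about them are disjoint. Fix a unit vector $e$. Let $W_y\subset V_y$ be the union of the balls of radius $r$ about $y+4jre$, $0\le j<q$, and let $S_y$ be the set of design points in $W_y$. Put
\[
E_y(P)=\{z\in W_y:g(P(z))\le b-\eps\}\cup\{z\in V_y\setminus W_y:g(P(z))\ge\eps\}.
\]

We claim that $g(P(y))\le b-\eps$ implies $|E_y(P)|\ge c_2r^s$ for a constant $c_2>0$. Let $v$ be uniform in the ball of radius $1/(20q)$ about $e$, and consider the points $y+\lambda rv$ for
\[
\lambda\in\{-2,\,-\tfrac12,\,\tfrac12\}\cup\{2,4,\dots,4q-2\}.
\]
Each has density at most $Cr^{-s}$ and lies in $V_y$. It lies in $W_y$ exactly when $\lambda=\pm\frac12$ or $4$ divides $\lambda$. If $|E_y(P)|<c_2r^s$ with $c_2$ small, some choice of $v$ puts all these points outside $E_y(P)$. The polynomial $\lambda\mapsto P(y+\lambda rv)$ then has $q+1$ peaks, which is impossible. This proves the claim.

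Call $y$ \emph{regular} if $x_y=|S_y|D(b,0)$ lies in $[c_3\Lambda,\Lambda/2]$, and every set $E_y(P)$ of volume at least $c_2r^s$ contains at least $c_3\Lambda$ design points. The sets $E_y(P)$ form a VC class of bounded index. The uniform law of large numbers, applied to the random design points in $V_y$, shows that for small $c_3$ each center is regular with probability $1-o(1)$. By Markov's inequality, we may condition on a design for which at least half of the centers are regular.

Let $w_i$ be the kernel weights at $y$ and put $t_i=g(P(Y_i))$. The window at $y$ contains at most $CN^a$ points. Lemma~\ref{lem:dev}, with this number in place of $N$, shows that with probability $1-o(1)$,
\begin{equation}\label{eq:off}
\sum_{i\notin S_y}w_i\,\xi(t_i,U_i)\le Ca\Lambda-c\sum_{i\notin S_y}w_it_i^2\qquad\text{for all }P.
\end{equation}
For regular $y$, the set $S_y$ is exceptional with probability at least $N^{-1/2-\eta}$. By Lemma~\ref{lem:exc}(iii), with probability tending to one some regular $y$ has $S_y$ exceptional and satisfies \eqref{eq:off}.

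At this $y$, the weights on $V_y$ are $1-o(1)$. The polynomials $-\lambda\prod_{j<q}(\|z-y-4jre\|^2-r^2)$, with $\lambda\to\infty$, show that $\sup_PL_N\ge x_y-2\eta\Lambda$. By \eqref{eq:onS} and \eqref{eq:off}, every fit $\hat P$ therefore satisfies
\[
\sum_{i\in S_y}(b-t_i)^2+\sum_{i\notin S_y}w_it_i^2\le C(a+\eta)\Lambda .
\]
For small $a$ and $\eta$, the set $E_y(\hat P)$ thus contains fewer than $c_3\Lambda$ design points. Regularity and the claim give $\hat\theta_h(y)>b-\eps$.
\end{proof}

For small $a$, these bandwidths satisfy the bandwidth condition (R3) of \cite{Muia}.

\subsection{Uniform rates up to the endpoints}

Put $r_N(h)=h^2+\sqrt{\Lambda/(Nh^s)}$, which is \eqref{eq:muia} for $p=1$.

\begin{theorem}\label{thm:linear}
Let $s\ge1$, assume \textnormal{(C3a)}, and let $g(x)=b/(1+e^{-x})$. Suppose that the $C^2$ norm of $\theta$ on a fixed neighborhood of $\cY$ is bounded uniformly in $N$. Let $\bar h_N\to0$ and $N\underline h_N^s/\Lambda\to\infty$. There are constants $C,C',R_0$ such that, with probability tending to one,
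\[
|\hat\theta_h(y)-\theta(y)|\le C\,r_N(h)
\]
for all $h\in[\underline h_N,\bar h_N]$, all $y\in\cY$ and all fits, in each of the following cases.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $p=1$.
\item $p\ge2$ and $\min\{\theta(y),b-\theta(y)\}\ge C'r_N(h)$.
\item $p\ge2$, and the maximization is restricted to polynomials whose oscillation on $y+[-h,h]^s$ is at most a fixed $R\ge R_0$. Here $C$ may depend on $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{A linear approximation.}
For a fixed small $\lambda>0$, Taylor's formula gives
\[
0\le\theta(y-\lambda\nabla\theta(y))\le\theta(y)-\lambda\|\nabla\theta(y)\|^2/2 .
\]
Treating $b-\theta$ in the same way yields Glaeser's inequality $\|\nabla\theta\|^2\le C\min(\theta,b-\theta)$ on $\cY$. Define
\[
\tilde\theta=bh^2+(1-2h^2)\theta,\qquad \nu_0=g^{-1}(\tilde\theta(y)),\qquad \omega=g'(\nu_0).
\]
Then $\omega$ is comparable to $h^2+\min\{\theta(y),b-\theta(y)\}$. Let
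\[
P^*(z)=\nu_0+\omega^{-1}\nabla\tilde\theta(y)^\top(z-y).
\]
On the window, $|P^*-\nu_0|\le Ch\omega^{-1/2}\le R_0/2$ for a constant $R_0$. The logistic link satisfies $|g''|\le g'$, and hence
\begin{equation}\label{eq:harnack}
e^{-|u|}g'(x)\le g'(x+u)\le e^{|u|}g'(x).
\end{equation}
The remainder in the first-order expansion of $g(P^*)$ about $\nu_0$ is therefore at most $C\omega(h\omega^{-1/2})^2=Ch^2$. It follows that $|g\circ P^*-\theta|\le Ch^2$ on the window. Note that $P^*$ is admissible in all three cases.

\medskip\noindent\textit{An averaged bound.}
Let $m=Nh^s$ and $w_i=K((Y_i-y)/h)$. Write $\hat t$, $t^*$ and $\theta$ for the vectors of values of $g\circ\hat P$, $g\circ P^*$ and $\theta$ at the design points. Apply Lemma~\ref{lem:dev} on a grid of pairs $(y,h)$ with mesh $N^{-3}$. Between neighboring grid points, the weights change by $O(N^{-2})$. Thus, with probability tending to one,
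\begin{equation}\label{eq:unif}
|Z(t)-Z(\theta)|\le C\sqrt\Lambda\,(\|t-\theta\|_w+1)\qquad\text{for all }t\in\cT,\ y\text{ and }h.
\end{equation}
We have $\Xi(t)-\Xi(\theta)=-\sum_iw_iD(\theta_i,t_i)+Z(t)-Z(\theta)$ and $\Xi(\hat t)\ge\Xi(t^*)-e_N$. Since $D(\theta_i,t_i)$ is comparable to $(\theta_i-t_i)^2$ and $\|t^*-\theta\|_w^2\le Cmh^4$, we obtain
\begin{equation}\label{eq:L2}
\|\hat t-\theta\|_w^2+\|\hat t-t^*\|_w^2\le C(mh^4+\Lambda)\le Cm\,r_N(h)^2 .
\end{equation}

\medskip\noindent\textit{The value at the center.}
Put $Q=\hat P-P^*$ and $\Delta=|g(\nu_0+Q(y))-g(\nu_0)|$. It suffices to show that $\Delta\le Cr_N(h)$. Fix a cube $V$ centered at the origin on which $K\ge1/2$.

If $p=1$, there is an orthant of $y+hV$ on which $Q$ has the sign of $Q(y)$ and $|Q|\ge|Q(y)|$. By \eqref{eq:harnack}, $|g\circ\hat P-g\circ P^*|\ge c\Delta$ there. This orthant contains at least $cm$ design points, so \eqref{eq:L2} proves (i).

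For general $p$, equivalence of norms on polynomials gives $\|\nabla Q\|\le Ch^{-1}\max_{y+hV}|Q|$ on $y+hV$. Hence $|Q|\ge|Q(y)|/2$ on a subcube of side $ch$. By \eqref{eq:harnack}, $|g\circ\hat P-g\circ P^*|\ge c\omega(1\wedge|Q(y)|)$ on this subcube, and \eqref{eq:L2} gives
\begin{equation}\label{eq:omega}
\omega\,(1\wedge|Q(y)|)\le C\,r_N(h).
\end{equation}
In case (ii) with $C'$ large, this forces $|Q(y)|<1$. Then $\Delta\le C\omega|Q(y)|\le Cr_N(h)$.

In case (iii), the same conclusion follows from \eqref{eq:omega} if $|Q(y)|\le4R$. Otherwise $Q$ has constant sign on the window and $|Q|\ge|Q(y)|-2R$ there. By \eqref{eq:harnack}, shortening an interval of length at least $4R$ by $2R$ changes the integral of $g'$ over it by a bounded factor. Thus $|g\circ\hat P-g\circ P^*|\ge c\Delta$ on $y+hV$, and \eqref{eq:L2} applies again.
\end{proof}

\begin{remark}
Let $s=1$ and $h=N^{-a}$ with $1/5\le a<1$, so that $r_N(h)$ has order $\sqrt{\Lambda/(Nh)}$. Theorem~\ref{thm:collapse} applies to every constant function $\theta\equiv\delta_N$ with $0<\delta_N=o(r_N(h))$. The distance required in Theorem~\ref{thm:linear}\textnormal{(ii)} therefore has the right order, even for constant calibration functions.
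\end{remark}

\section{Analysis of a Simulation Model}\label{sec:M1}

Model M1 of \cite{Muia} uses the Frank family, a truncated normal covariate on $[-2,2]$, the Epanechnikov kernel, and
\[
\theta(y)=5-y^2,\qquad \theta=1+\frac4{1+e^{-\nu}},\qquad \cY=[-1.8,1.8].
\]
The simulations there take $p=1$. The next result explains why that choice is safe and describes what happens for higher degrees.

\begin{corollary}\label{cor:M1}
In this model let $h=N^{-a}$ with $0<a<1$, and put $\mathcal E_N=\sup_{y\in\cY}|\hat\theta_h(y)-\theta(y)|$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $p=1$, then $\mathcal E_N=O_p\big(h^2+\sqrt{\log N/(Nh)}\big)$.
\item If $p\ge2$ and $a>1/5$, then $\mathcal E_N\to4$ in probability.
\item If $p\ge2$ and $a<1/5$, then $ch^2\le\mathcal E_N\le Ch^2$ with probability tending to one.
\end{enumerate}
\end{corollary}

\begin{proof}
Replace $\theta$ by $5-\theta$ and $P$ by $-P$. Then $\theta(y)=y^2$, $b=4$, the link is logistic, and (C3a) holds. Part (i) is Theorem~\ref{thm:linear}(i). For (ii), take $\bar h_N=h$ and $J_N=[-hN^\kappa,hN^\kappa]$. Condition (C4) holds for small $\kappa$ because $Nh^5N^{4\kappa}\to0$, so Theorem~\ref{thm:collapse} applies.

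In case (iii), put $m=Nh$. Then $\Lambda=o(mh^4)$, and $r_N(h)\le2h^2$ for large $N$. Theorem~\ref{thm:linear}(ii) gives the upper bound for $|y|\ge C_1h$, with $C_1$ large. It remains to show that $\hat\theta_h(y)$ is comparable to $h^2$ for $|y|\le C_1h$. This also gives the lower bound, by taking $y=0$.

In such a window, $\theta_i\le Ch^2$ and $\sum_iw_i\theta_i\ge cmh^2$. Put
\[
\Phi(\theta,t)=\E_\theta\,\xi(t,U)=D(\theta,0)-D(\theta,t)=-D(0,t)+\int\xi(t,u)\{c_\theta(u)-c_0(u)\}\,du .
\]
As $\theta,t\to0$, the last integral is $(I_0+o(1))\theta t$, where $I_0=\E_0\,\ell'(0,U)^2>0$. Hence $c\theta t-Ct^2\le\Phi(\theta,t)\le C\theta t$ for small $\theta$ and $t$. If $t^\circ$ is a small constant multiple of $h^2$, then $\sum_iw_i\Phi(\theta_i,t^\circ)\ge cmh^4$. Compare a fit with the constant $t^\circ$. By \eqref{eq:unif} and \eqref{eq:L2}, the stochastic terms are $o(mh^4)$, so
\[
\sum_iw_i\Phi(\theta_i,\hat t_i)\ge c\,mh^4 .
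\]
Every term $\Phi(\theta_i,\hat t_i)$ is at most $Ch^4$. It is nonpositive if $\hat t_i\ge C_2h^2$ with $C_2$ large, and it is at most $Cc_2h^4$ if $\hat t_i\le c_2h^2$. Taking $c_2$ small, we find at least $cm$ design points in the window with $c_2h^2\le\hat t_i\le C_2h^2$.

At these points, $|\hat P-\log h^2|\le C$. By (D), we can choose $p+1$ of them at mutual distances of at least $ch$. Lagrange interpolation gives $|\hat P(y)-\log h^2|\le C$, as required.
\end{proof}

For example, the local cubic estimator with $h=N^{-1/9}$ has uniform error of order $N^{-2/9}$ in this model. The expression \eqref{eq:muia} would suggest $N^{-4/9}\sqrt{\log N}$.

\section{Discussion}\label{sec:disc}

Our results do not contradict \cite{Muia}, whose assumptions exclude the endpoints. They show how far that theory extends. For bounded families and the logistic link, uniform consistency over the closed range, for all the bandwidths allowed there, holds for $p=1$ and fails for every $p\ge2$, in every dimension.

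The failure concerns the global maximizer, so more accurate optimization cannot remove it. By Corollary~\ref{cor:fixed}, it can coexist with pointwise consistency. For bounded families and the logistic link, Theorem~\ref{thm:linear} gives two safeguards: use a local linear fit, or bound the oscillation of the polynomial on the window while leaving its intercept free.

Some cases remain open. For $s\ge2$, we have not proved inconsistency at rate-optimal bandwidths. Thin neighborhoods of curves and surfaces then compete with round spikes, and we have no sharp analogue of Lemma~\ref{lem:peak}. Theorem~\ref{thm:linear} does not cover the unbounded families of (C3b). Finally, Corollary~\ref{cor:M1} leaves the critical exponent $a=1/5$ undecided for $p\ge2$.

\appendix
\section{Appendix}

\subsection{The Clayton family}

Let $x_1\ge x_2$ be the ordered values of $-\log u_1$ and $-\log u_2$. Then
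\[
\ell(\theta,u)=\log(1+\theta)+x_2-\theta(x_1-x_2)-(2+1/\theta)\,\varphi(\theta),\qquad
\varphi(\theta)=\log\big\{1+e^{-\theta(x_1-x_2)}-e^{-\theta x_1}\big\}.
\]
We have $\varphi(0)=0$, $0\le\varphi\le\log2$, $|\varphi'|\le\min(x_1,1/\theta)$ and $|\varphi''|\le2x_1^2$. Since $(\varphi/\theta)'=\int_0^1v\varphi''(v\theta)\,dv$, it follows that $|\ell'|\le1+3x_1+x_1^2$ for all $\theta\ge0$. For $\theta\ge1$, it also follows that $\ell'\le5/\theta-(x_1-x_2)$. As $x_1-x_2\ge|u_1-u_2|$, this is the first bound in \eqref{eq:tail}, and integration gives the second. On $[\frac14,\frac34]^2$ we have $x_1-x_2\le4|u_1-u_2|$, which gives \eqref{eq:diag}. The score at zero is $(1+\log u_1)(1+\log u_2)$.

\subsection{The Frank family}

For $\theta>0$ and $u_1\le u_2$,
\begin{gather*}
\ell(\theta,u)=\log\{\theta(1-e^{-\theta})\}-\theta(u_2-u_1)-2\log W,\\
W=(1-e^{-\theta u_2})+e^{-\theta(u_2-u_1)}(1-e^{-\theta(1-u_2)}).
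\end{gather*}
Here $1-e^{-\theta}\le W\le2$ and $|\partial_\theta W|\le3/\theta$. Thus $|\ell'+(u_2-u_1)|\le C/\theta$ for $\theta\ge1$. The density is smooth and positive on $\R\times[0,1]^2$, so $\ell'$ is bounded on $[0,\infty)\times[0,1]^2$. This gives \eqref{eq:tail} and \eqref{eq:diag}.

The corner value $c_\theta(0,0)=\theta/(1-e^{-\theta})$ has a positive derivative. The family is therefore identifiable and has positive Fisher information everywhere. By compactness, $D(\theta,t)\ge c(\theta-t)^2$ on each compact interval, which proves (C3a) there.

\subsection{The divergence bounds}

Since the margins are uniform, $\E_\theta M^2$ is bounded in $\theta$. Also $|c_\theta-c_t|\le|\theta-t|\,M\,(c_\theta+c_t)$. Hence
\[
D(\theta,t)\le D(\theta,t)+D(t,\theta)=\int(c_\theta-c_t)\{\ell(\theta,\cdot)-\ell(t,\cdot)\}\le C(\theta-t)^2 .
\]
The third bound in \eqref{eq:KL} follows in the same way from
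\[
D(0,t)-D(0,t')=D(t',t)+\int(c_0-c_{t'})\{\ell(t',\cdot)-\ell(t,\cdot)\}.
\]
The second bound is assumed under (C3a). Under (C3b), the inequality $D(0,t)\ge\int(\sqrt{c_t}-1)^2$ and Fatou's lemma give $\liminf_{t\to0}D(0,t)/t^2>0$. Since $D(0,t)$ is continuous and positive for $t>0$, the bound holds on every bounded interval.

\end{document}
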